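# Optimal margin exponents for nearest neighbor condensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well nearest neighbor condensing can be approximated in terms of the scaled margin $\gamma$. In $d$-dimensional $\ell_p$ space, we give a near-linear time algorithm that improves the approximation ratio from $O(\gamma^{-d})$ to $O(\gamma^{-(d-1)})$. For $d\ge3$ and $p<\infty$ this exponent is optimal unless P = NP, and the algorithm's size guarantee has the optimal exponent for every size of the optimum. In general doubling metrics no such saving is possible: the optimal exponent is exactly the doubling dimension.

## 1 Introduction

A nearest neighbor classifier stores a labeled sample $S$ of $n$ points and answers a query with the label of the closest stored point. Discarding points saves memory and query time, and it also yields generalization bounds. Hart [9] therefore asked for a smallest subset that still classifies all of $S$ correctly. This is the Nearest Neighbor Condensing problem (NNC), which is NP-hard even in the plane [10, 16].

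Gottlieb, Kontorovich and Nisnevitch [7] gave the first approximation guarantee. Let $\gamma$ be the least distance between opposite labels, divided by the diameter. They showed that a $\gamma$-net is a solution. Its size is $O(\gamma^{-D})$ in fixed doubling dimension $D$, and $O(\gamma^{-d})$ in $\mathbb R^d$. They also proved NP-hardness of approximation within $2^{(D\log(1/\gamma))^{1-o(1)}}$. These bounds leave the exponent of $1/\gamma$ undetermined between $0$ and $D$, and the lower bound does not apply to normed spaces of fixed dimension.

**Main results.** We identify the exponent. In the table, $\varepsilon>0$ is any constant.

| Samples | Achievable ratio | NP-hard ratio |
|---|---|---|
| In $\ell_p^d$, for fixed $d\ge3$ and $1\le p<\infty$ | $O(\gamma^{-(d-1)})$ | $\gamma^{-(d-1)+\varepsilon}$ |
| Doubling dimension at most a fixed $D$ | $O(\gamma^{-D})$, from [7] | $\gamma^{-D+\varepsilon}$ |
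| Margin at least a fixed $\gamma_0\in(2^{-L},2^{1-L})$, doubling dimension $D$ | $O(D\,2^{LD})$ | $2^{(L-\varepsilon)D}$ |

Here $L\ge1$ and $2^D\ge2$ are integers. The first row is given by Theorems 1 and 2, and the others by Theorem 6. Thus the net has the optimal exponent among doubling metrics of fixed dimension, while in $\ell_p^d$ it can be beaten by exactly one power of $\gamma$.

In $\ell_p^d$ we obtain the entire tradeoff. Suppose that the optimum is promised to be at most $\gamma^{-a}$, where $a>0$. Unless P = NP, the best size that can be guaranteed in polynomial time is
$$\gamma^{-\min\{a+d-1,\;d\}},$$
up to an arbitrarily small change in the exponent.

**Related work.** Flores-Velazco and Mount [5, 6] analyzed the algorithm RSS, which spaces the retained points according to their distance from the opposite class. They bound its size by the number of nearest-enemy points. Their approximation guarantee for NNC, like that in [4], comes from a comparison with the net. Our algorithm uses the same spacing principle, which also underlies selective subsets [13] and the pruning heuristic of [7]. What is new is the comparison with an optimal consistent subset. Exact and parameterized complexity are studied in [2, 3].

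Our lower bound needs a gap lemma for monotone circuits, which we prove as a tool. It follows Umans's idea of encoding witnesses by a disperser [15, 14], which he applied to circuits that are only promised to accept a monotone set. It also uses a block decomposition in the spirit of Nisan and Zuckerman [12], and hashing inside a monotone circuit as in Marx [11]. Amplification by composition is standard (see [1]), and gadgets that must be retained entirely or not at all appear in [7]. The main new step is geometric. We pack nearly $\gamma^{-(d-1)}$ gadgets into a bounded region, so that a few points classify all the unused ones at once.

**Remaining cases.** Our algorithm also applies when $d=2$ or $p=\infty$. We do not know whether it is optimal there.

**Paper outline.** Section 2 gives the algorithm, Section 2.1 the matching lower bound, and Section 2.2 the results for doubling metrics. Section 3 records the consequence for learning.

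### 1.1 Preliminaries

**Nearest Neighbor Condensing.** A sample is a finite metric space $S=S_+\cup S_-$ with distance $\rho$ and two nonempty classes. Points of opposite labels are *enemies*. A nonempty set $T\subseteq S$ is *consistent* if, for every $x\in S$, all nearest neighbors of $x$ in $T$ have the label of $x$. This is the tie convention of [7]. The least size of a consistent set is denoted $\mathrm{OPT}$.

**Doubling dimension and nets.** The doubling constant $\lambda$ is the least integer such that every closed ball of $S$ is covered by $\lambda$ closed balls of half the radius. The doubling dimension is $D=\log_2\lambda$. An *$r$-net* is a subset with interpoint distances at least $r$, such that every point of $S$ is at distance less than $r$ from it.

A sample of diameter 1 is covered by $\lambda^j$ balls of radius $2^{-j}$. Hence for $r\le1$ an $r$-net has at most $(4/r)^D$ points. In $\ell_p^d$, a volume argument gives the bound $O(r^{-d})$.

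**Monotonicity in $\ell_p$.** Let $1\le p<\infty$ and $t,t'\in\mathbb R^d$. Choose $\sigma\in\{-1,1\}^d$ with $\sigma_i(t'_i-t_i)\ge0$ for all $i$. By convexity of $|\cdot|^p$,
$$\|x-t\|^p-\|x-t'\|^p=\sum_i\big(|x_i-t_i|^p-|x_i-t'_i|^p\big)\quad\text{is nondecreasing in each }\sigma_ix_i. \tag{1}$$

## 2 Optimal approximation algorithm

A $\gamma$-net spends most of its points far from the class boundary. On a finely sampled cube split by a slab of width $\gamma$, it retains $\Theta(\gamma^{-d})$ points where two may suffice. We retain fine net points only near an enemy.

**Theorem 1.** *Fix $d\ge2$ and $1\le p\le\infty$. Given $S\subset\ell_p^d$ of diameter 1 and its margin $\gamma$, one can compute in time $O(n\log(2/\gamma))$ a consistent set of size*
$$O\big(\min\{\mathrm{OPT}\cdot\gamma^{-(d-1)},\ \gamma^{-d}\}\big).$$

Let $r_0$ be the power of 2 in $(\gamma/2,\gamma]$. We use the hierarchy of [7, Section 2], which in fixed dimension is built in time $O(n\log(2/\gamma))$. It consists of nested $r$-nets $S_r$ for $r=1,\frac12,\dots,r_0$. It provides, for each $x\in S$, a point $c_r(x)\in S_r$ at distance less than $r$. It also lists, for each point of $S_r$, the $O(1)$ points of $S_r$ at distance less than $4r$.

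> **Algorithm 1.**
> 1. Build the hierarchy.
> 2. For every scale $r$ and every $x\in S$, mark $c_r(x)$ with the label of $x$.
> 3. For every scale $r$, retain $x\in S_r$ if some point of $S_r$ at distance less than $4r$ received the label opposite to that of $x$ at this scale.

Each scale takes $O(n)$ time. The output lies in $S_{r_0}$, so it has $O(\gamma^{-d})$ points.

For consistency, let $y$ be a nearest enemy of $x\in S$, and choose the scale with $r\le\|x-y\|<2r$. Then $c_r(x)$ is strictly closer to $x$ than any enemy is. In particular, it has the label of $x$. It is retained because $\|c_r(x)-c_r(y)\|<4r$.

Now let $T$ be an optimal solution, and suppose first that $p<\infty$. A point $x$ retained at scale $r$ has an enemy $y$ with $\|x-y\|<5r$. Let $t$ and $t'$ be nearest neighbors in $T$ of $x$ and $y$, respectively. Consistency gives $\|y-t'\|<\|y-t\|$. Choose $\sigma$ as in (1), and call $(t,\sigma)$ the *type* of $x$.

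No point $x'$ of the same type satisfies $\sigma_i(x'_i-x_i)\ge5r$ for all $i$. Otherwise $\sigma_i(x'_i-y_i)\ge0$ for all $i$, and by (1) the point $x'$ is strictly closer to $t'$ than to its nearest neighbor $t$.

Cover $S$ by a grid of $(1/r+1)^d$ half-open cubes of side $r$. These cubes split into at most $d(1/r+1)^{d-1}$ diagonal chains in direction $\sigma$. By the preceding paragraph, points of type $(t,\sigma)$ occupy at most six cubes of each chain. Each cube contains $O(1)$ points of $S_r$, and there are at most $2^d\,\mathrm{OPT}$ types. So $O(\mathrm{OPT}\cdot r^{-(d-1)})$ points are retained at scale $r$. Summing over the scales gives the bound.

For $p=\infty$, note that consistency is a finite set of strict inequalities. Hence $T$ is also consistent in $\ell_{p'}$ for some large finite $p'$. Define the types using $\ell_{p'}$. The argument needs only $\|x-y\|_\infty<5r$, so it still applies. This proves Theorem 1. ∎

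### 2.1 Hardness of approximation of NNC

**Theorem 2.** *Fix $d\ge3$, $1\le p<\infty$, $a\in[0,1]$ and a small $\varepsilon>0$. For samples with rational coordinates in $\ell_p^d$, it is NP-hard to distinguish between*
$$\mathrm{OPT}\le\gamma^{-a-\varepsilon}\qquad\text{and}\qquad \mathrm{OPT}\ge\gamma^{-a-(d-1)+\varepsilon}.$$

Taking $a=0$ shows that the ratio in Theorem 1 has the optimal exponent. Replacing $a$ by $\min\{a,1\}-\varepsilon$ gives the tradeoff stated in the introduction.

We pass through an intermediate problem. An *implication system* consists of Boolean variables and clauses $v\Rightarrow v'\vee v''$, where $v'=v''$ is allowed. One variable is the *root*, and $B$ other variables are *ports*. A *model* is a satisfying assignment in which the root is true. Its *cost* is the number of true ports.

**First reduction.**

**Lemma 3.** *For every fixed $\delta>0$, a 3-CNF formula $\varphi$ can be mapped in polynomial time to an implication system of size $B^{O(1)}$ with the following properties. If $\varphi$ is satisfiable, some model has cost at most $B^\delta$. Otherwise every model has cost at least $B^{1-\delta}$.*

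*Proof.* By padding, assume that the number $m$ of variables is large and exceeds the number of clauses. Fix a large constant $k$. Put $s=m^k$ and $M=(2sm)^k$, and choose a prime $q\in[2ksm,4ksm]$.

For a binary string $\omega$, let $f_\omega(Z)=\sum_j\omega_jZ^{j-1}$. Distinct strings of equal length at most $m$ give polynomials that agree at fewer than $m$ points of any prime field.

The ports are the tuples $(\xi;i_1,\dots,i_k;b_1,\dots,b_k)$ with $\xi,b_j\in\mathbb F_q$ and $1\le i_1<\dots<i_k\le m$. Thus
$$B=q^{k+1}\tbinom mk=\Theta(m^{k^2+3k+1}).$$
Let $\Gamma(\omega)$ be the set of ports with $i_k\le|\omega|$ and $b_j=f_{\omega_1\cdots\omega_{i_j}}(\xi)$ for all $j$. Then $|\Gamma(\omega)|=O(m^{2k+1})$. For a set $X$ of ports, define
$$W_i=\{\omega\in\{0,1\}^i:\Gamma(\omega)\subseteq X\}.$$
The set $W_0$ consists of the empty string, and $W_i\subseteq U_i:=W_{i-1}\times\{0,1\}$.

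*Claim: if $|X|<s^k/2$, then $|W_i|<M$ for all $i$.*

Consider a set $V$ of at least $s$ strings of a common length at most $m$. Assign each string to its longest prefix that has at least $s$ extensions in $V$. This prefix is proper, and each prefix receives fewer than $2s$ strings. So at least $|V|/(2sm)$ prefixes of one common length have at least $s$ extensions each.

If $|W_i|\ge M$, we can apply this step $k$ times. We obtain lengths $i_0<\dots<i_k=i$ and a complete $s$-ary tree of depth $k$. Its nodes at depth $j$ are distinct strings of length $i_j$, children extend their parents, and the leaves lie in $W_i$.

Call $\xi$ *good* for a leaf if $f(\xi)$ distinguishes every node on the path to that leaf from all of that node's siblings. Fewer than $ksm\le q/2$ values are bad for a given leaf. Hence some $\xi$ is good for half of the leaves. These leaves give distinct ports of the form $(\xi;i_1,\dots,i_k;\cdot)$, all in $X$. This proves the claim.

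We next build a monotone circuit whose inputs are the ports. The *rail encoding* of $\omega$ has a bit $R(j,c)$ for each position $j$ and each $c\in\{0,1\}$, equal to 1 exactly when $\omega_j=c$. By De Morgan's laws, every polynomial-time predicate of $\omega$ has an efficiently constructible monotone circuit in this encoding. Let $A_{i,\pi}$ be such a circuit for the predicate $\pi\notin\Gamma(\omega)$ on strings of length $i$, and let $\Phi$ be one for $\varphi$.

Choose a prime $q'\in[2m^2M^2,4m^2M^2]$. For each $\zeta\in\mathbb F_{q'}$ we build a subcircuit, in which $f_\omega(\zeta)\in\mathbb F_{q'}$ is called the *name* of $\omega$. Let $E_{0,\alpha}$ be 1 for $\alpha=0$ and 0 otherwise. For $1\le i\le m$ and $\alpha\in\mathbb F_{q'}$, write $\alpha_c=\alpha-c\zeta^{i-1}$ and set
$$
\begin{aligned}
R_{i,\alpha}(i,c)&=E_{i-1,\alpha_c},\\
R_{i,\alpha}(j,c)&=\bigvee_{e\in\{0,1\}}\big(E_{i-1,\alpha_e}\wedge R_{i-1,\alpha_e}(j,c)\big)\qquad(j<i),\\
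E_{i,\alpha}&=\big(R_{i,\alpha}(i,0)\vee R_{i,\alpha}(i,1)\big)\wedge\bigwedge_\pi\big(\pi\vee A_{i,\pi}(R_{i,\alpha})\big).
\end{aligned}
$$
The subcircuit outputs $\bigvee_\alpha(E_{m,\alpha}\wedge\Phi(R_{m,\alpha}))$. The whole circuit is the conjunction of these outputs over all $\zeta$, and it has polynomial size.

Suppose that $\omega$ satisfies $\varphi$, and take $X=\Gamma(\omega)$. Fix any $\zeta$, and let $\alpha$ name the prefix of length $i$. Induction on $i$ and monotonicity give $R_{i,\alpha}(j,\omega_j)=1$ for all $j\le i$, and $E_{i,\alpha}=1$. So the circuit accepts.

Conversely, suppose that the circuit accepts a set $X$ with $|X|<s^k/2$. By the claim, $|U_i|<2M$ for all $i$. Fewer than $2m^2M^2$ values of $\zeta$ give equal names to two members of some $U_i$. Fix a value that does not. By induction on $i$:

- If $\alpha$ names no member of $U_i$, then $R_{i,\alpha}$ and $E_{i,\alpha}$ vanish.
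- If $\alpha$ names $\omega\in U_i$, then $R_{i,\alpha}$ is exactly the rail encoding of $\omega$, and $E_{i,\alpha}=1$ if and only if $\omega\in W_i$.

Indeed, $E_{i-1,\alpha_c}=1$ exactly when $\alpha$ names a member of $U_i$ ending in $c$. This happens for at most one $c$, and the recurrence then copies the encoding of that member's prefix. Acceptance therefore implies that some member of $W_m$ satisfies $\varphi$.

Finally, reduce the fan-in to two and introduce a variable for every gate. An OR gate implies the disjunction of its inputs, and an AND gate implies each of its inputs. A constant 0 implies every port, and a constant 1 has no clause. The output is the root.

The gate values on an accepted input form a model. Conversely, in a model of cost less than $B$, every true gate variable corresponds to a gate that evaluates to 1. So the least cost is $O(m^{2k+1})$ if $\varphi$ is satisfiable, and at least $m^{k^2}/2$ otherwise. A large enough $k$ proves the lemma. ∎

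**Second reduction.** Write a point as $(u,y)$, with *position* $u\in\mathbb R^{d-1}$ and *height* $y$. Horizontal distance means distance between positions. In the final sample, the label of a point will depend only on its height. A vertical column with a point at every relevant height then classifies everything near it correctly. Very many gadgets will share few heights, so such columns will be cheap.

We first draw one implication system with $N$ clauses as a *template*. Put
$$\beta=\lceil B^{1/(d-1)}\rceil,\quad K=4d(\beta+1),\quad w=120(K+N),\quad g=2dw,\quad \Omega=[0,Kw]^{d-1}.$$
The *streets* are the axis-parallel segments joining adjacent vertices of the grid $\{g,3g,\dots,(2\beta-1)g\}^{d-1}$. Give each port $\pi$ its own grid vertex $s_\pi$, and put $z_\pi=s_\pi+g\mathbf 1$. The *box* of $\pi$ is $z_\pi+[0,w]^{d-1}$. Also put
$$o_c=g\mathbf 1+120c\,e_1-80e_2\qquad(0\le c\le N).$$
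For $c\ge1$, the point $(o_c,0)$ is the *center* of clause $c$. A *staircase* is a horizontal path that increases the coordinates one at a time, in order.

The *wire* of the $i$-th variable consists of the integer points on the following paths.

1. It contains all the streets, placed at height $40i$.
2. For each occurrence of the variable in a clause $c$, say $v\Rightarrow v'\vee v''$, it contains an *arm* at height 0:
   - as $v$, from $o_c-15e_1$ to $o_c-40e_1$;
   - as $v'$, from $o_c+7e_2$ to $o_c+40e_2$;
   - as $v''$, from $o_c+14e_1$ to $o_c+40e_1$.

   From the outer end of the arm, the wire rises to height $40i$ and then runs in direction $e_2$ to the first street.
3. For the root, it contains the staircase at height 0 from the origin to $o_0$, joined to the streets in the same way.
4. For a port $\pi$, it contains the staircase at height $40i$ from $s_\pi$ to $z_\pi$, followed by a vertical descent to $(z_\pi,3)$.

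Wire points and centers are positive if their coordinate sum is even, and negative otherwise. So the origin and the centers are positive, and $(z_\pi,3)$ is negative. The inner ends of the arms of $v,v',v''$ are negative, negative and positive, respectively.

Columns will stand at *sites*. These are the positions $u\in\Omega\cap(4\mathbb Z^{d-1}+2e_1+2e_2)$ with $u_1\ge w$ whose $\ell_\infty$ distance is at least 18 from the position of every center and at least 4 from every box.

We record four properties. The lower bounds hold in $\ell_\infty$ and the upper bounds in $\ell_1$, so all of them hold in $\ell_p$.

**(P1)** Each wire is connected by unit steps. Distinct wires are at distance at least 14. The only wire points at distance less than 40 from a center are on its three arms.

Apart from the arms and the lower ends of the descents, wires consist of whole edges of the grid $40\mathbb Z^d$. Different wires use different street heights, and each vertical segment has a position used by no other wire. So two wires come closer than 40 only at the arms of a common clause.

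**(P2)** Sites are at horizontal distance at least 2 from all wires. Every point of a non-root wire is within horizontal distance 13 of a site, and every center is within 20.

At most one coordinate of a wire position is not divisible by 4, which gives the first assertion. Rounding a wire position to the site lattice costs at most 6. On the paths of item 4 we instead decrease the first coordinate by between 4 and 7 to avoid the box, at a total cost of at most 11. For a center, and for arm points within 18 of it, use the sites $o_c\pm18e_1+2e_2$ and $o_c+2e_1+18e_2$.

**(P3)** The box of $\pi$ is at horizontal distance at least $g-w$ from the other boxes, the centers, the boundary $\partial\Omega$, and all wire points except those of item 4 for $\pi$. The latter have $u\le z_\pi$ coordinatewise and height at least 3. The whole box is within distance $dw<g-w$ of the site $z_\pi-6e_1+2e_2$.

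Here we use $d\ge3$: every street position has a coordinate that is an odd multiple of $g$. The staircase of another port $\pi'$ lies in $z_{\pi'}-[0,g]^{d-1}$, and so is separated from the box in any coordinate where $z_{\pi'}$ and $z_\pi$ differ. The centers and the paths of items 2 and 3 have $u_2\le g$.

**(P4)** Centers and non-root wires are at horizontal distance at least $g-80$ from $\partial\Omega$. The only part of the template with $u_1<w$ lies on the root's staircase, at height 0.

**Nesting the template.** Fix positive integers $h$ and $\tau$. A *block* of level $j\ge1$ is a horizontal translate of the template magnified by $K^j$. We call $K^j$ its *unit*.

Begin with one block of level $h$. For each port $\pi$, a block of level $j$ has a child of level $j-1$, whose origin is the parent's copy of $(z_\pi,0)$. For $j\ge2$, the child's copy of $\Omega$ is exactly the parent's box of $\pi$. A block of level 0 has unit 1 and consists only of a root wire. This wire is a path of $\tau$ points descending from the block's origin in unit steps, with alternating labels, starting with a positive one.

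Fix a rational $\eta$ with $0<\eta<(2^{1/p}-1)/4$. Complete the sample in three steps.

1. Raise every positive point by $\eta$. Let $H$ be the set of heights that now occur.
2. At every site of every block, place a *column* with one point at each height in $H$. Its points are negative at integer heights and positive otherwise.
3. Above the origin of the top block, add a vertical wire of unit 1, called the *anchor*. It has $|H|+1$ points, at heights $3K^h+1,3K^h+2,\dots$, with alternating labels starting with a negative one. Raise its positive points by $\eta$ as well.

A point is now positive exactly when its height is not an integer. Below, distances between non-column points are quoted before raising, which changes them by at most $\eta<1/4$. Horizontal distances are unchanged.

The *content* of a block consists of its own points, including its columns, and those of its descendants. By (P3) and induction, all other sample points have positions outside the interior of the block's copy of $\Omega$. Since $w\ge4K$, properties (P3) and (P4) and the choice of sites give one more property.

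**(P5)** In the parent's units, the content of a child is at distance at least 3 from the rest of the sample. The only points at distance less than 4 from the child's origin are $(z_\pi,3)$ and points of the child's root wire.

Likewise, in the top block's units, the anchor is at distance at least 3 from all other points. Only the anchor and the top root wire come within distance less than 4 of the top origin.

**Lemma 4.** *If every model has cost at least $b$, then $\mathrm{OPT}\ge\tau b^h$.*

*Proof.* Let $T$ be consistent.

*A wire that meets $T$ is contained in $T$.* Suppose that $x\in T$ and that $x'$ is adjacent to $x$ on the wire. They are enemies, so $T$ contains a point with the label of $x'$ within $1+\eta$ units of $x'$. Other points of the wire with that label are at least $2^{1/p}-\eta$ units away. Points off the wire are at least 2 units away, by (P1), (P2) and (P5). Hence $x'\in T$.

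*The anchor is contained in $T$.* Otherwise it misses $T$, and all heights in $T$ belong to $H$. Choose a nearest neighbor in $T$ for every anchor point. Let $x'$ be the anchor point just above $x$, and let $t',t$ be their chosen neighbors. The labels differ, so
$$\|x-t\|<\|x-t'\|\qquad\text{and}\qquad\|x'-t'\|<\|x'-t\|.$$
By (1), $t'$ is strictly higher than $t$. This produces $|H|+1$ distinct heights in $H$, a contradiction.

*Root wires are forced.* The top origin is positive, and its closest anchor point is negative. So its nearest neighbor in $T$ lies on the top root wire. Similarly, (P5) shows that if $T$ contains the wire of a port, then it contains the root wire of the corresponding child.

*Clauses are satisfied.* In any block of positive level, call a variable true if its wire is contained in $T$. Consider a clause $v\Rightarrow v'\vee v''$ with $v$ true. Its center is positive and has an enemy in $T$ at distance 15. Columns are at distance at least 18. By (P1), the center's nearest neighbor in $T$ is therefore the center itself or a point on the arm of $v'$ or $v''$. In the latter case we are done. In the former, the inner end of the arm of $v'$ has an enemy in $T$ at distance 7. Every other point off that arm is at distance at least 11 from this end. So the arm meets $T$, and $v'$ is true.

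Thus a block of positive level whose root wire lies in $T$ defines a model, and at least $b$ of its children have their root wires in $T$. It follows that $T$ contains at least $b^h$ wires of level 0. ∎

Let $P=B^{O(1)}$ bound the total number of points and sites in the template, as well as all their coordinates. The exponent does not depend on $h$ or $\tau$. Blocks of the same level are horizontal translates of one another, so
$$\tau\le|H|\le hP+\tau.$$
For constant $h$, the anchor and each block (with its columns but without its descendants) therefore have $O(P^2\tau)$ points.

**Lemma 5.** *If some model has cost at most $b$, where $b\ge1$, then $\mathrm{OPT}=O(P^2\tau b^h)$ for constant $h$.*

*Proof.* Call the top block *active*, and call a child of an active block active if its port is true in the model. Let $T$ contain the anchor and all active blocks of level 0. From every other active block, include all columns, the wires of all true variables, and the center of each clause $v\Rightarrow v'\vee v''$ in which $v'$ is true. There are at most $(h+1)b^h$ active blocks, which gives the size bound.

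Let $x$ be a sample point outside $T$. Its height belongs to $H$. Since $p<\infty$, the unique closest point to $x$ in any column is the one at the same height, and this point has the label of $x$. So $x$ is classified correctly whenever some chosen column is closer than all non-column points of $T$. There are three cases, each measured in the units of the active block concerned.

1. *The point $x$ is in the content of an inactive child of an active block.* By (P3), a chosen column is within distance $dw$. The wire of this child's port is not chosen, so all non-column points of $T$ are at distance at least $g-w>dw$.
2. *The point $x$ is on a false wire of an active block.* By (P2), a chosen column is within distance 13. The chosen wires and centers of this block are at distance at least 14. Active children, and points outside the block's content, are farther still by (P3) and (P4).
3. *The point $x$ is an unchosen center of an active block.* Then $v'$ is false. If $v''$ is true, the positive inner end of its arm is at distance 14, and every other point of $T$ is at distance at least 15. If $v''$ is false, then so is $v$. A chosen column is then within distance 20, while all non-column points of $T$ are at distance at least 40.

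Hence $T$ is consistent. ∎

**Choice of parameters.** We may assume that $a$ is rational. Apply Lemma 3 with a small $\delta$, and then choose a constant $h$ with $P^2\le B^{\delta h}$. Put $Q=B^{h/(d-1)}$ and $\tau=\lceil Q^a\rceil$. The sample is constructed in polynomial time.

The least distance between enemies lies between $\eta$ and 2. The diameter is at least $K^h\ge Q$ and at most $O(PQ)$. Thus $1/\gamma=Q^{1+O(\delta)}$, where constants in exponents depend only on $d$. Lemmas 4 and 5 give
$$
\begin{aligned}
\varphi\text{ satisfiable}&\ \Longrightarrow\ \mathrm{OPT}\le Q^{a+O(\delta)},\\
\varphi\text{ unsatisfiable}&\ \Longrightarrow\ \mathrm{OPT}\ge Q^{a+(1-\delta)(d-1)}.
\end{aligned}
$$
A sufficiently small $\delta$ proves Theorem 2. ∎

For $a=0$ the sample has $B^h\le n=O(P^2B^h)$ points. So for every $\varepsilon>0$, the same instances make it NP-hard to distinguish
$$\mathrm{OPT}\le n^{\varepsilon}\qquad\text{from}\qquad\mathrm{OPT}\ge n^{1-\varepsilon}. \tag{2}$$

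### 2.2 Doubling metrics

The saving in Theorem 1 came from (1). We now show that the doubling property alone permits no such saving.

**Theorem 6.** *Fix a small $\varepsilon>0$.*

*(i) Fix an integer $\lambda\ge2$, and let $D=\log_2\lambda$. On samples of doubling dimension at most $D$, NNC can be approximated within $O(\gamma^{-D})$, and is NP-hard to approximate within $\gamma^{-D+\varepsilon}$.*

*(ii) Fix an integer $L\ge1$ and $\gamma_0\in(2^{-L},2^{1-L})$. On samples with $\gamma\ge\gamma_0$ and doubling constant $\lambda$, a consistent set of size $O(\lambda^L\log\lambda)$ can be found in polynomial time, and NNC is NP-hard to approximate within $\lambda^{L-\varepsilon}$.*

Scale the diameter to 1. The upper bound in (i) is the net of [7]. For (ii), take a $(\gamma_0-2^{-L})$-net, which has $\lambda^{O(1)}$ points. It can be covered by $\lambda^L$ balls of radius $2^{-L}$ centered in $S$, so greedy set cover finds such a cover with $O(\lambda^L\log\lambda)$ balls. Every sample point is at distance less than $\gamma_0$ from one of their centers. Hence these centers form a consistent set.

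The lower bounds follow by rearranging a hard sample on the leaves of a tree.

**Lemma 7.** *Let $S$ have $n$ points. Suppose that $\lambda\ge2$ and $L\ge1$ are integers with $\lambda^L\ge10n$, and that $0<\theta\le2^{-L}$. One can construct, in time polynomial in the input size and $\lambda^L$, a sample with the same optimum, doubling constant at most $\lambda$, and scaled margin at least $2^{1-L}/(1+\theta)$.*

*Proof.* Assume that $S$ has diameter 1. Take the leaves of the complete $\lambda$-ary tree of depth $L$. Two leaves are at distance $2^{-i}$ if their lowest common ancestor has depth $i$.

Choose three disjoint groups of leaves $C,F_+,F_-$. For $\lambda\ge3$, each group consists of all leaves below $\lfloor\lambda/3\rfloor$ children of the root. For $\lambda=2$, let $C$ be the leaves below one child of the root, and let $F_+,F_-$ be the leaves below the two children of the other. Each group has at least $\lambda^L/5\ge2n$ leaves.

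Place one copy of each point of $S_\pm$ in $F_\pm$. Fill all of $C$, from left to right, with copies of points of $S$, alternating the labels and using every point at least once. Delete the unused leaves.

Now change the distance between a copy of $x$ in $C$ and the copy of $y$ in $F_+\cup F_-$ to
$$1+\tfrac\theta2\big(1+\rho(x,y)\big).$$
For $\lambda\ge3$, also change the distances between $F_+$ and $F_-$ to $1+\theta$. For each group, distances inside it are now strictly smaller than distances leaving it.

Only distances equal to 1 were changed, each by at most $\theta$. A triangle with such a side has a second side of length at least 1 and a third of length at least $2^{1-L}\ge\theta$. So the result is a metric, and its margin is as claimed.

A ball of radius at least 1 is covered by the $\lambda$ subtrees below the root, each of diameter at most $1/2$. A ball of radius $r<1$ is either a single leaf or a subtree whose child subtrees have diameter at most $r/2$. So the doubling constant is at most $\lambda$.

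A set avoiding $C$ is consistent exactly when the corresponding subset of $S$ is. Indeed, the points of $C$ reproduce the constraints of $S$, and the points of $F_\pm$ are classified correctly once both labels are present.

It remains to show that a consistent set $T$ meeting $C$ contains all of $C$, and so has more than $n$ points. Suppose that $x\in C\setminus T$, and let $x'\in C$ be a sibling of the opposite label. If $x'\in T$, it is a nearest neighbor of $x$. Otherwise $x$ and $x'$ have the same nearest neighbors in $T$, all of them in $C$. Both cases contradict consistency. ∎

Apply the lemma to the instances in (2). For (i), take the least $L$ with $\lambda^L\ge10n$, and $\theta=2^{-L}$. Then $1/\gamma\le2^L$, so $\gamma^{-D+\varepsilon}=O(n^{1-\varepsilon/D})$. For (ii), take $\lambda=\lceil(10n)^{1/L}\rceil$, with $\theta$ small enough that the margin is at least $\gamma_0$. Then $\lambda^{L-\varepsilon}=O(n^{1-\varepsilon/L})$. In either case, the stated approximation would decide (2) with a small enough constant in place of $\varepsilon$. This proves Theorem 6. ∎

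**Remark.** The size of the net is quoted in [7] as $\lceil1/\gamma\rceil^{D+1}$. That expression needs a further factor $2^{O(D)}$, which matters only when the dimension grows. For $L=2$ and large $\lambda$, the group $C$ alone has margin $1/2$ and optimum $\lambda\lfloor\lambda/3\rfloor$.

## 3 Learning

Smaller consistent sets give sharper generalization bounds. We use the compression bound of Graepel, Herbrich and Shawe-Taylor [8], in the form of [7, Theorem 3(i)]. With probability at least $1-\delta$ over an iid sample of size $n$, a consistent classifier reconstructed from $s<n$ sample points has generalization error at most
$$\frac{(s+1)\log n+\log(1/\delta)}{n-s}. \tag{3}$$
This expression increases with $s$, so Theorem 1 gives the following.

**Corollary 8.** *For samples in $\ell_p^d$ with $d\ge2$, there is a constant $C_d$ such that, with probability at least $1-\delta$, the nearest neighbor rule on the output of Algorithm 1 has error at most (3) with*
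$$s=C_d\min\{\mathrm{OPT}\cdot\gamma^{-(d-1)},\ \gamma^{-d}\},$$
*whenever $s<n$.*

When the optimum is bounded, this saves a factor of order $1/\gamma$ in the compression size relative to the net. For $d\ge3$ and $p<\infty$, Theorem 2 shows that no polynomial-time condensing algorithm improves the guarantee on $s$ by a further power of $\gamma$ on all samples, unless P = NP.
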